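# The Limiting Fairness–Utility Trade-off of Two-Group $K$-means on Random Data in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $K$-means asks that two protected groups be represented proportionally across the clusters, up to a tolerance $\varepsilon$. We determine its asymptotic optimal cost, with fractional assignments, for independent samples of fixed proportions and total size $n$. The samples may come from any two boundedly supported densities on $\mathbb R^d$, $d\ge5$. If $K\to\infty$ and $K/n\to\alpha\in[0,\infty)$, the optimal cost at each fixed $\varepsilon$ is
$$B(\varepsilon)+(\Psi(\alpha,\varepsilon)+o_P(1))K^{-2/d}.$$
Here $B$ is a partial transport cost and $\Psi$ is given by a variational formula. When the groups have the same distribution, there is a critical tolerance below which fairness has a price at this scale. In particular, perfect fairness is free exactly when $\alpha=0$. At $K=n$, the formula gives the exact leading error of the empirical squared Wasserstein distance between the two densities. For equal densities, this closes the quadratic case of a gap left by Barthe and Bordenave in random bipartite matching.

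## 1. Introduction

When clusters of people receive different treatment, it is natural to require that each cluster mirror the population with respect to a protected attribute. The requirement raises the clustering cost, and the basic question of fair clustering is by how much.

Kim et al. (2025) approach this question through alignment. They write the fair $K$-means objective as the cost of coupling the two groups plus the cost of clustering the weighted midpoints of coupled pairs. Intermediate fairness levels correspond to leaving some mass uncoupled. Their aim is the optimal trade-off between fairness and cost, which their algorithm pursues by alternating minimization. We ask what that optimal trade-off is on sampled data.

**Related works for fair clustering and random matching.** Fair clusterings are commonly computed by first forming small balanced sets called fairlets (Chierichetti et al., 2017), or by repairing an unconstrained solution (Bera et al., 2019). Their theory mostly concerns worst-case ratios. Cheng et al. (2026) approach the ratio $3$ in fixed dimension, and show that this is optimal for general group constraints. On the statistical side, the results of Portales et al. (2025) bound the sampling error of the perfectly fair objective by $O(\sqrt{K/n})$. This bound no longer resolves the scale $K^{-2/d}$ once $K\gtrsim n^{d/(d+4)}$.

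Without fairness, limit laws are classical. Examples are Zador's theorem (see Graf & Luschgy, 2000) and the law of Hochbaum & Steele (1982) for linearly many medians. Fairness obstructs these arguments, because a local imbalance may have to be corrected far away.

The obstruction is already present at $K=n$, where the problem is bipartite matching. For two samples from one density $p$ and $d\ge5$, Barthe & Bordenave (2013) prove that the rescaled quadratic matching cost converges when $p$ is uniform. For general $p$, they bound its lower and upper limits by two possibly different multiples of $\int p^{1-2/d}$. The same gap appears in Dereich et al. (2013) and, for $d\ge3$, in Ambrosio et al. (2022). For two different distributions, the order $n^{-2/d}$ of the error is known (Chizat et al., 2020; Manole & Niles-Weed, 2024). We know of no earlier determination of the limit for general densities in either case.

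**Our contributions.** We consider two groups with boundedly supported densities. We assume no smoothness of the densities, their supports or the transport map. Our results are as follows.

⋄ For $d\ge5$, we identify the optimal cost up to $o_P(K^{-2/d})$ at every fixed fairness level, whenever $K\to\infty$ and $K/n$ has a finite limit (Theorem 4.1).

⋄ For $d\ge5$, we give the cost of the optimal fairlet coupling to second order, explicitly up to one constant that does not depend on the densities (Theorem 4.3).

⋄ For $d\ge5$ and identically distributed groups, we prove a phase transition between free and costly fairness (Theorem 4.5).

⋄ The main step holds for $d\ge3$. In a homogeneous local model, a vanishing fraction of unfairly assigned mass saves nothing over exact fairness (Theorem 3.2).

## 2. Preliminaries

**Notations.** Let $\mathbb P_0,\mathbb P_1$ be distributions on $\mathbb R^d$ with bounded supports and densities $p_0,p_1$. Fix proportions $\pi_0,\pi_1>0$ with sum one. Group $s$ consists of $n_s=\pi_sn$ observations from $\mathbb P_s$, all independent, with empirical distribution $\widehat{\mathbb P}_s$.

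We write $|x|_A^2=\langle Ax,x\rangle$ and $\square_L=[0,L]^d$. The total variation norm of a measure is $\|m\|=|m|(\mathbb R^d)$, and $W_2$ is the quadratic Wasserstein distance between measures of equal mass. Densities are identified with the corresponding measures.

**Clustering objective function.** A clustering consists of a finite set $\Lambda\subset\mathbb R^d$ of centers and, for each $s$, a coupling $\gamma_s$ of $\widehat{\mathbb P}_s$ with a distribution $\nu_s$ on $\Lambda$. Assignments may thus be fractional. Its cost is
$$\mathrm{Cost}=\sum_s\pi_s\int|x-z|^2\,d\gamma_s(x,z).$$
We call a pair in the support of $\gamma_s$ an *edge*.

**Definition of fair clustering.** Following Kim et al. (2025), a clustering has fairness level $\varepsilon\in[0,2]$ if its *unfairness* $\|\nu_0-\nu_1\|$ is at most $\varepsilon$. Let $\widehat C_K(\varepsilon)$ be the least cost at level $\varepsilon$ with at most $K$ centers. Level $0$ is perfect fairness, and level $2$ imposes no constraint.

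Alignment rests on the identity
$$\pi_0|x_0-z|^2+\pi_1|x_1-z|^2=\pi_0\pi_1|x_0-x_1|^2+|\pi_0x_0+\pi_1x_1-z|^2.\tag{1}$$
The coefficient $\pi_0\pi_1$ agrees with Theorem 3.1 of Kim et al., although their Theorem 3.3 prints $2\pi_0\pi_1$. Define
$$B(\varepsilon)=\pi_0\pi_1\min_{\mathbb Q}\int|x_0-x_1|^2\,d\mathbb Q,\tag{2}$$
where $\mathbb Q$ has mass at least $1-\varepsilon/2$ and marginals bounded by $\mathbb P_0$ and $\mathbb P_1$.

## 3. Reformulation of the sample objective

We first subtract $B(\varepsilon)$ from the objective, and then describe the problem that remains at the scale of one cluster. All proofs are in Appendix B.

### 3.1. The cost in aligned coordinates

Fix $\varepsilon$ and a minimizer of (2). For $X_s\sim\mathbb P_s$, define the *aligned position* $Y_s$ to be $\pi_0X_0+\pi_1X_1$ on the coupled mass and $X_s$ on the uncoupled mass. We attach an aligned position to each observation and regard $\gamma_s$ as a measure on pairs $(y,z)$.

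**Proposition 3.1.** *There exist $\lambda\ge0$, a continuous function $w:\mathbb R^d\to[-\lambda,\lambda]$, and functions $D_s(y,z)$ with the following properties.*

*(i) $Y_s$ has a density $\rho_s$, and $X_s=T_s(Y_s)$ for a Lipschitz map $T_s$. Moreover, $\|\rho_0-\rho_1\|\le\varepsilon$, with equality if $\lambda>0$.*

*(ii) For $\rho_s$-almost every $y$, the matrix $A_s(y)=\pi_s\nabla T_s(y)$ is positive definite, and there is $c(y)>0$ such that*
$$c(y)\min(|z-y|^2,1)\le D_s(y,z)\le|z-y|^2,\qquad D_s(y,z)=|z-y|^2_{A_s(y)}+o(|z-y|^2).$$
*Almost everywhere on $\{\rho_0\rho_1>0\}$, we have $A_0+A_1=I$.*

*(iii) If $\lambda>0$, then $\sigma_0=(\rho_0-\rho_1)_+$ is concentrated on $\{w=-\lambda\}$ and $\sigma_1=(\rho_1-\rho_0)_+$ on $\{w=\lambda\}$. For $\sigma_s$-almost every $y$, the quantity $|w(z)-w(y)|$ is at most $|z-y|^2$ and is $o(|z-y|^2)$.*

*(iv) There is $\zeta_n=O_P(n^{-1/2})$ such that every clustering satisfies*
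$$\mathrm{Cost}=B(\varepsilon)+\zeta_n+\sum_s\int D_s\,d\gamma_s+\Big[\lambda\varepsilon+\int w\,d(\nu_0-\nu_1)\Big].\tag{3}$$

The bracket is nonnegative for every clustering of level $\varepsilon$. The use of population dual potentials to isolate a nonnegative remainder is familiar in statistical optimal transport (e.g., Manole et al., 2024).

### 3.2. The local problem

Fix $\alpha\ge0$, numbers $r_0,r_1\ge0$, and positive definite matrices $A_0,A_1$. If $\alpha>0$, let $\mu_s$ place mass $\alpha/\pi_s$ at each point of a Poisson process on $\mathbb R^d$ of intensity $\pi_sr_s/\alpha$, independently for $s=0,1$. If $\alpha=0$, let $\mu_s=r_s\,\mathrm{Leb}$.

A *solution* on a closed cube $U$ consists of a nonempty finite set $\Lambda\subset U$ and couplings $\gamma_s$ of $\mu_s|_U$ with measures $\nu_s$ on $\Lambda$. Given a price $t>0$ per center, its energy is
$$\mathcal E=t|\Lambda|+\sum_s\int|z-y|^2_{A_s}\,d\gamma_s.$$
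A solution is *ordered* if $\nu_0\ge\nu_1$ or $\nu_1\ge\nu_0$. This means that it is as fair as the two total masses allow. For $\theta\ge0$, put
$$F_{t,\theta}(U)=\min\big(\mathcal E+\theta\|\nu_0-\nu_1\|\big),\qquad F_t^{\rm ord}(U)=\min_{\rm ordered}\mathcal E.$$
By subadditivity, $e(t,\theta)=\lim_{L\to\infty}L^{-d}\,\mathbb EF_{t,\theta}(\square_L)$ exists.

**Theorem 3.2 (Equivalence of asymptotic and exact fairness).** *For $d\ge3$ and $t>0$,*
$$\lim_{L\to\infty}L^{-d}\,\mathbb EF^{\rm ord}_t(\square_L)=e_*(t):=\sup_{\theta\ge0}\big(e(t,\theta)-\theta|r_0-r_1|\big)<\infty.$$

**Remark 3.3 (The role of drift).** Little unfairness does not by itself permit a cheap repair. If one group drifts in a fixed direction relative to the other, unmatched mass collects on opposite faces of the cube. Returning it costs a constant per unit volume. We show that near-optimal solutions have almost no drift. Translating one group would otherwise lower their energy, although a fixed translation leaves the law of the data unchanged.

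## 4. The limiting trade-off

### 4.1. Arbitrary groups and fairness levels

Let $e(y;t,\theta)$ be the local constant with parameters $\alpha$, $r_s=\rho_s(y)$ and $A_s=A_s(y)$. Where $\rho_s(y)=0$ the matrix is irrelevant, and we set $A_s(y)=I$. Define
$$\Psi(\alpha,\varepsilon)=\sup_{t,\theta>0}\Big\{\int e(y;t,\theta)\,dy-t-\theta\varepsilon\Big\}.\tag{4}$$
In general, the integrand depends on $\varepsilon$ through the alignment.

**Theorem 4.1 (Limit law for fair $K$-means).** *Let $d\ge5$, let $\mathbb P_0,\mathbb P_1$ have densities and bounded supports, and fix $\varepsilon\in[0,2]$. If $K\to\infty$ and $K/n\to\alpha\in[0,\infty)$, then*
$$K^{2/d}\big(\widehat C_K(\varepsilon)-B(\varepsilon)\big)\longrightarrow\Psi(\alpha,\varepsilon)<\infty\quad\text{in probability}.$$

Thus the populations enter the second-order term only through their aligned densities and the local distortion of the alignment.

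**Remark 4.2 (The dimension condition is necessary).** Let both groups be uniform on the union of two separated cubes, and take $K=n$ and $\varepsilon=0$. An asymptotically Gaussian imbalance of order $n^{-1/2}$ must cross the gap. For $d\le4$, the rescaled cost then exceeds any given constant with probability bounded away from zero.

### 4.2. The cost of fairlets

An optimal coupling of the samples can be chosen with fewer than $n$ atoms. Hence (1) gives
$$\widehat C_n(0)=\pi_0\pi_1W_2^2(\widehat{\mathbb P}_0,\widehat{\mathbb P}_1).$$
When $n_0=n_1$, this is the cost of the best decomposition into two-point fairlets. At this endpoint, (4) can be evaluated.

**Theorem 4.3 (Exact leading error of empirical transport).** *For $d\ge5$, there is a constant $\beta=\beta(d,\pi_0)\in(0,\infty)$ such that, for any two boundedly supported densities,*
$$n^{2/d}\Big(W_2^2(\widehat{\mathbb P}_0,\widehat{\mathbb P}_1)-W_2^2(\mathbb P_0,\mathbb P_1)\Big)\longrightarrow\beta\;\mathbb E\Big[\big(p_0(X_0)\,p_1(X_1)\big)^{-1/d}\Big]$$
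*in probability. Here $(X_0,X_1)$ is the optimal coupling of $\mathbb P_0$ and $\mathbb P_1$.*

**Remark 4.4 (Comparison with existing bounds).** The constant $\beta$ is the matching constant of the uniform distribution on the unit cube. For $p_0=p_1=p$, the limit is $\beta\int p^{1-2/d}$. The upper bound of Barthe & Bordenave (2013) for quadratic cost is therefore attained, in probability, by every boundedly supported density.

### 4.3. Identically distributed groups

If $\mathbb P_0=\mathbb P_1$, then $B\equiv0$, and any price of fairness comes from sampling alone.

**Theorem 4.5 (Phase transition).** *In the setting of Theorem 4.1, suppose that $\mathbb P_0=\mathbb P_1$. Then $\Psi(\alpha,\cdot)$ is continuous, convex and nonincreasing on $[0,2]$. There is a critical level $\varepsilon_*(\alpha)$ such that the limit in probability of*
$$K^{2/d}\big(\widehat C_K(\varepsilon)-\widehat C_K(2)\big)$$
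*is positive for $\varepsilon<\varepsilon_*(\alpha)$ and zero for $\varepsilon\ge\varepsilon_*(\alpha)$. It satisfies $\varepsilon_*(0)=0$ and*
$$0<\varepsilon_*(\alpha)\le\sqrt{\alpha/(\pi_0\pi_1)}\qquad(\alpha>0).$$

## 5. Conclusion and discussion

For two boundedly supported densities in dimension at least five, and $K\to\infty$, the optimal fair cost separates into a population transport term and an integral of local clustering constants. The constants $e$ and $\beta$ are defined by limits, and we have no closed form for them. We also give neither a convergence rate nor an efficient algorithm attaining $\Psi$. It remains open whether the alternating method of Kim et al. attains it from some practical initialization.

## A. Supplementary facts

We use Kantorovich duality and Alexandrov's theorem, by which convex functions are twice differentiable almost everywhere (Villani, 2009). We also use the following facts.

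**(F1)** For $d\ge3$, the empirical measure of $m$ uniform points in $\square_1$ has expected squared $W_2$ distance $O(m^{-2/d})$ from the uniform distribution (see Goldman & Trevisan, 2021).

**(F2)** On a cube, let $\|m\|_*=\sup\{\int f\,dm:\|\nabla f\|_{L^2}\le1\}$. For bounded nonnegative densities $m,m'$ of equal mass and a constant $a>0$,
$$W_2^2(m+a,m'+a)\le\|m-m'\|_*^2/a.$$
This is the Benamou–Brenier formula applied to the linear interpolation, whose density is at least $a$.

**(F3)** Consider a Poisson process with $m$ expected points. If adding a point changes a functional by at most $c$, its variance is at most $c^2m$ (Last & Penrose, 2017). The Efron–Stein inequality gives the same bound for $m$ independent observations, when replacing one changes the functional by at most $c$.

**(F4)** A point of $\mathrm{conv}(\sum_i\Sigma_i)$, with $\Sigma_i\subset\mathbb R^3$, is a sum of points of $\mathrm{conv}\,\Sigma_i$, all but at most three of which lie in $\Sigma_i$. This is the Shapley–Folkman lemma (Starr, 1969).

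## B. Proofs of the theorems

### B.1. Proof of Proposition 3.1

**Potentials.** As in Caffarelli & McCann (2010), adjoin an isolated point $*$ of mass $\varepsilon/2$ to the support $\mathcal X_s$ of each $\mathbb P_s$. Give cost zero to every pair involving $*$. Then (2) becomes an ordinary transport problem on compact spaces.

Take continuous optimal potentials $f_0,f_1$, normalized so that $f_0(*)=f_1(*)=-\lambda$. Dual feasibility gives $\lambda\ge0$ and $f_s\le\lambda$ on $\mathcal X_s$. By complementary slackness, $f_s=\lambda$ on the uncoupled mass. If $\lambda>0$, the pair $(*,*)$ carries no mass, so each group has uncoupled mass exactly $\varepsilon/2$. Duality gives
$$B(\varepsilon)=\sum_s\mathbb Ef_s(X_s)-\lambda\varepsilon.\tag{5}$$

Set
$$w(z)=\min\Big\{\lambda,\ \min_{x\in\mathcal X_0}\big(\pi_0|x-z|^2-f_0(x)\big)\Big\},\qquad w_0=w,\quad w_1=-w.$$
Then $|w|\le\lambda$, and $w-\pi_0|\cdot|^2$ is concave. By (1) and dual feasibility,
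$$\pi_s|x-z|^2-w_s(z)\ge f_s(x)\qquad(x\in\mathcal X_s,\ z\in\mathbb R^d).\tag{6}$$
Equality holds almost surely at $(X_s,Y_s)$. For a coupled pair, this follows by summing over $s$. For uncoupled mass, (6) at $z=x$ forces $w_s(x)=-\lambda$.

**The remainder.** Let $\mathcal C$ be the set of points $y=\pi_0x_0+\pi_1x_1$, with $x_0,x_1\in\mathbb R^d$, such that $y$ minimizes $z\mapsto\pi_s|x_s-z|^2-w_s(z)$ for both $s$. Almost surely, $Y_s\in\mathcal C$. For uncoupled mass, take $x_0=x_1=y$. The condition for the other group then follows from $|w|\le\lambda$.

For $y\in\mathcal C$, define
$$D_s(y,z)=\pi_s|x_s-z|^2-w_s(z)-\pi_s|x_s-y|^2+w_s(y).$$
These functions are nonnegative, and $D_0+D_1=|z-y|^2$ by (1). Consequently, $w$ is differentiable at $y$, and
$$x_s=T_s(y):=y-\nabla w_s(y)/(2\pi_s).$$

For $y,y'\in\mathcal C$, the function $D_s(y',\cdot)-D_s(y,\cdot)$ is affine with gradient $2\pi_s(T_sy-T_sy')$. Its absolute value is at most $4|y-y'|^2$ on the ball of radius $|y-y'|$ about $y$. Thus $T_s$ is Lipschitz on $\mathcal C$, and we extend it to a Lipschitz map on $\mathbb R^d$. Since $T_s$ preserves null sets and $X_s$ has a density, so does $Y_s$.

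The coupled mass contributes equally to $\rho_0$ and $\rho_1$. This proves (i) and the first assertion of (iii). On the uncoupled mass $\nabla w=0$, so the bounds on $D_s$ give $|w(z)-w(y)|\le|z-y|^2$. The Hessian of $w$ vanishes at almost every point of a level set, which completes (iii).

**Nondegeneracy.** Alexandrov's theorem gives the expansion in (ii), with
$$A_s=\pi_sI-\tfrac12\nabla^2w_s=\pi_s\nabla T_s.$$
These matrices sum to $I$. For the lower bound, consider the finite convex function
$$\varphi(x)=\sup_z\big(2\pi_s\langle x,z\rangle-\pi_s|z|^2+w_s(z)\big).$$
For $x=T_s(y)$ and all $u,z$,
$$D_s(y,z)\ge\varphi(x)-\varphi(x+u)+2\pi_s\langle u,z\rangle.$$
Taking $z=y$ shows that $2\pi_sy\in\partial\varphi(x)$. Since $\varphi$ is twice differentiable $\mathbb P_s$-almost everywhere, there is almost surely a constant $C\ge1$ with
$$D_s(y,z)\ge2\pi_s\langle u,z-y\rangle-C|u|^2\qquad(|u|\le1).$$
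Choose $u$ in the direction of $z-y$, with length $(\pi_s/C)\min(|z-y|,1)$. This proves the lower bound in (ii), and hence positive definiteness.

Finally, each observation satisfies $\pi_s|X_s-z|^2=f_s(X_s)+D_s(Y_s,z)+w_s(z)$. Integrating and using (5) gives (3), with $\zeta_n=\sum_s\int f_s\,d(\widehat{\mathbb P}_s-\mathbb P_s)$. ∎

### B.2. Elementary properties of the local problem

For an ordered solution, linear interpolation gives an increasing family $(\nu[u])_{u\ge0}$ of measures on $\Lambda$, with $\|\nu[u]\|=u$, that passes through $\nu_0$ and $\nu_1$. Beyond the larger measure, we add mass at one center. We call this family the *chain* of the solution. Any two of its members are ordered.

**Lemma B.1.**

*(a) For any edge costs with values in $[0,\bar c]$, replacing $\mu_s$ by $\mu_s'$ changes $F_{t,\theta}$ and $F_t^{\rm ord}$ by at most $(\bar c+\theta)\|\mu_s-\mu'_s\|$. For quadratic costs on a fixed cube, both are weakly continuous in $(\mu_0,\mu_1)$.*

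*(b) The limit $e(t,\theta)$ exists and equals $\inf_LL^{-d}\,\mathbb EF_{t,\theta}(\square_L)$. It is unchanged when each $A_s$ is replaced by $G^\top A_sG$, where $\det G=1$.*

*(c) For $d\ge3$ and $1\le g\le L$,*
$$\mathbb EF_t^{\rm ord}(\square_L)\le t\lceil L/g\rceil^d+C_g(1+r_0+r_1)L^d.$$
*Here $C_g$ depends only on $g,d,\alpha,\pi_0$ and an upper bound for the $A_s$.*

*Proof.* (a) For $F_{t,\theta}$, assign added mass to an existing center, and delete the edges of removed mass. For $F_t^{\rm ord}$, replace $\nu_s$ by the member of the chain with the new mass. Adding or removing mass $m$ then requires assigning or reassigning at most $m$. Weak continuity follows because quadratic costs on a cube are also Lipschitz in $y$.

(b) Tile a large cube by translates of a fixed cube, and serve the remainder with a unit grid. This proves the first statement. For the second, tile by translates of $G^{-1}\square_L$, using that $G$ preserves the law of $(\mu_0,\mu_1)$. This gives one inequality, and $G^{-1}$ gives the other.

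(c) Transport each $\mu_s|_{\square_L}$ to the uniform measure of the same mass, and from there to a grid of mesh at most $g$. The resulting $\nu_s$ are proportional, hence ordered. Apply (F1). ∎

### B.3. Proof of Theorem 3.2

If some $r_s=0$, every solution is ordered and the claim is immediate. Assume $r_0,r_1>0$. For a solution on $\square_L$, write
$$\delta_0=(\nu_0-\nu_1)_+,\quad\delta_1=(\nu_1-\nu_0)_+,\quad\Delta=\min_s\|\delta_s\|,\quad c_s=L^{-d}\mu_s(\square_L).$$
Since $\|\nu_0-\nu_1\|=2\Delta+|c_0-c_1|L^d$, we have
$$\bar e(\theta):=e(t,\theta)-\theta|r_0-r_1|=\lim_LL^{-d}\,\mathbb E\min(\mathcal E+2\theta\Delta).$$
Thus $\bar e(\theta)$ increases to $e_*$, and $e_*\le\liminf_LL^{-d}\,\mathbb EF^{\rm ord}_t(\square_L)<\infty$. It remains to prove the matching upper bound.

Write $\langle\!\langle Z\rangle\!\rangle=\limsup_{L\to\infty}L^{-d}\,\mathbb EZ$. Constants $C$ depend only on $d,\alpha,\pi_s,r_s,A_s,t$.

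**Step 1: short edges and little unfairness.** Take a minimizer of $F_{t,\theta}(\square_L)$, and add a grid of $\lceil L/\sqrt\theta\rceil^d$ centers. Redirect every edge longer than $M=C_0\sqrt\theta$ to the grid point nearest its source. For a sufficiently large constant $C_0$, the saving in edge cost covers the added penalty, which is at most $2\theta$ per unit mass.

The resulting solution satisfies $\langle\!\langle\mathcal E+2\theta\Delta\rangle\!\rangle\le e_*+t\theta^{-d/2}$. It also satisfies $\liminf_LL^{-d}\,\mathbb E(\mathcal E+\theta\Delta)\ge\bar e(\theta/2)$. Hence, as $\theta\to\infty$,
$$\langle\!\langle\mathcal E\rangle\!\rangle\le e_*+o(1),\qquad M^2\langle\!\langle\Delta\rangle\!\rangle\to0.\tag{7}$$
We work with this solution from now on. All its edges have length at most $M$.

**Step 2: absence of drift.** Let $N\ge10$, $\ell=NM$ and $U_x=x+[-\ell/2,\ell/2]^d$. Define the averaged flux
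$$J_s(x)=\ell^{-d}\int\!\!\int_0^1(z-y)\,\mathbf 1\{y+u(z-y)\in U_x\}\,du\,d\gamma_s(y,z).$$
We claim that
$$\lim_{N\to\infty}\limsup_{\theta\to\infty}\langle\!\langle\|J_s\|_{L^2}^2\rangle\!\rangle=0.\tag{8}$$

Fix $s$ and $\theta_0>0$. Constants $C'$ may also depend on $\theta_0$. For a window $U=U_x$, let $U^+$ be the concentric cube of side $2\ell$, and let $\partial^MU$ be the set of points within distance $M$ of $\partial U$. Call $U$ *interior* if $U^+\subset\square_L$. Put
$$b(U)=\int_{z\in U}(z-y)\,d\gamma_s,$$
$$\mathrm{val}(U)=t|\Lambda\cap U|+\sum_{s'}\int_{z\in U}|z-y|^2_{A_{s'}}d\gamma_{s'}+\theta_0|\nu_0-\nu_1|(U).$$

Let $\mathcal V$ be an $N^{-1/2}$-net of the ball of radius $M$, with $|\mathcal V|\le(CM\sqrt N)^d$. For $v\in\mathcal V$, let $F^v(U)$ be $F_{t,\theta_0}(U)$ computed after translating $\mu_s$ by $v$ and leaving the other group fixed. By independence and stationarity, $F^v(U)$ has the law of $F_{t,\theta_0}(U)$.

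Its mean is therefore at least $e(t,\theta_0)\ell^d$. Its variance is zero if $\alpha=0$. Otherwise it is at most $C'\ell^d$ by (F3), because an added point can receive its own center. Bounding the expected maximal deviation by the square root of the sum of the variances gives
$$\mathbb E\min_{v\in\mathcal V}F^v(U)\ge\big(e(t,\theta_0)-C'N^{-d/4}\big)\ell^d.\tag{9}$$

For an interior window, we construct a competitor for $F^v(U)$. Keep the centers in $U$, and translate the sources of the group-$s$ edges by $v$. Delete the edges whose source or center now lies outside $U$. Serve the unassigned mass in $U$ with a unit grid along $\partial U$, of thickness $2M$. Every edge with exactly one end in $U$ had its original source in $\partial^MU$. Hence
$$F^v(U)\le\mathrm{val}(U)-2\langle A_sv,b(U)\rangle+|v|^2_{A_s}\nu_s(U)+C'\big(M\ell^{d-1}+(\mu_0+\mu_1)(\partial^MU)\big).$$

Choose $v\in\mathcal V$ nearest to $b(U)/\nu_s(U)$, with $0/0=0$. The two middle terms then sum to at most $-|b(U)|^2_{A_s}/\nu_s(U)+C\nu_s(U)/N$. Moreover,
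$$\int\mathrm{val}(U_x)\,dx=\ell^d\big(\mathcal E+\theta_0\|\nu_0-\nu_1\|\big).$$
Integrating over interior windows and using (7) and (9), we obtain
$$\limsup_{\theta\to\infty}\ \ell^{-d}\Big\langle\!\!\Big\langle\int_{\rm interior}\frac{|b(U_x)|^2}{\nu_s(U_x)}\,dx\Big\rangle\!\!\Big\rangle\le C\big(e_*-\bar e(\theta_0)\big)+C'N^{-1/2}.\tag{10}$$

Only edges starting in $\partial^MU_x$ contribute to $\ell^dJ_s(x)-b(U_x)$. By Cauchy–Schwarz and $\nu_s(U_x)\le\mu_s(U_x^+)$,
$$|J_s(x)|^2\le2\ell^{-2d}\mu_s(U_x^+)\Big(\frac{|b(U_x)|^2}{\nu_s(U_x)}+\int_{y\in\partial^MU_x}|z-y|^2d\gamma_s\Big).$$
Use this bound on interior windows with $\mu_s(U_x^+)\le2r_s(2\ell)^d$. The first term is controlled by (10), and the second integrates to at most $C\mathcal E/N$.

On all other windows, use $|J_s(x)|\le M\ell^{-d}\mu_s(U_x^+)$. Non-interior windows contribute nothing to $\langle\!\langle\cdot\rangle\!\rangle$. By Poisson tail bounds, windows exceeding the mass threshold contribute at most $CM^2\exp(-\ell^d/C)$, which vanishes as $\theta\to\infty$. Letting $N\to\infty$ and then $\theta_0\to\infty$ proves (8).

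**Step 3: the imbalance is small in the dual norm.** Let $S$ be the Markov kernel that adds a uniform vector from $[-\ell/2,\ell/2]^d$ and reflects the result back into $\square_L$. It moves points by at most $\sqrt d\,\ell$. Here and in Step 4, $\mu_s$ is restricted to $\square_L$.

If $\bar f$ is the extension of $f$ by even reflection, then
$$\int Sf\,d(\nu_s-\mu_s)=\int\langle\nabla\bar f,J_s\rangle\,dx.$$
Hence $\|(\nu_s-\mu_s)S\|_*\le C\|J_s\|_{L^2}$.

We estimate the smoothed data spectrally, in the manner of Ambrosio et al. (2019). Let $\phi_k$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis of $\square_L$. Then $S\phi_k=m_k\phi_k$, with $|m_k|\le\prod_i\min(1,L/(\ell k_i))$. Also, $\mathbb E(\int\phi_k\,d\mu_s)^2=\alpha r_s/\pi_s$ for $k\ne0$. Splitting the following sum at $|k|=L/\ell$ and using $d\ge3$ gives
$$\mathbb E\|\mu_sS-c_s\|_*^2\le C\sum_{k\ne0}\frac{L^2m_k^2}{|k|^2}\le C\ell^{2-d}L^d.$$
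Together with (8), this shows that $\Xi=\|(\delta_1-\delta_0)S+c_0-c_1\|_*$ satisfies
$$\lim_{N\to\infty}\limsup_{\theta\to\infty}\langle\!\langle\Xi^2\rangle\!\rangle=0.\tag{11}$$

**Step 4: repair.** On the event that some $c_s<r_s/2$, use a single center. This event has exponentially small probability, so its contribution is negligible. Otherwise, assume by symmetry that $c_0\ge c_1$, so that $\|\delta_1\|=\Delta$.

The densities $0\le q\le\delta_0S$ form a weakly compact convex subset of $L^2$. The minimax theorem gives
$$\min_q\|\delta_1S-q\|_*=\sup_{\|\nabla f\|_{L^2}\le1}\Big(\int f\,d(\delta_1S)-\int f_+\,d(\delta_0S)\Big)\le\Xi.$$
The last inequality uses $f\le f_+$, $c_0\ge c_1$ and $|\nabla f_+|\le|\nabla f|$. A minimizer $q$ has mass $\Delta$, because constants are admissible test functions.

Let $\delta'\le\delta_0$ be the part of $\delta_0$ that $S$ carries to $q$. Then $W_2^2(\delta_1,\delta_1S)$ and $W_2^2(\delta',q)$ are at most $d\ell^2\Delta$.

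We reserve a small fraction $\kappa$ of each group to carry the correction. A related device appears in Goldman & Trevisan (2021). By (F2),
$$W_2\big((1-\kappa)\delta_1+\kappa c_1,\ (1-\kappa)\delta'+\kappa c_1\big)\le2\ell\sqrt{d\Delta}+\Xi/\sqrt{\kappa c_1}.\tag{12}$$
Add a grid of $\lceil\kappa^{1/4}L\rceil^d$ centers, and let $\Gamma$ be the image of Lebesgue measure on $\square_L$ under the nearest-grid-point map. Define
$$\nu_0'=(1-\kappa)\nu_0+\kappa c_0\Gamma,\qquad\nu_1'=(1-\kappa)(\nu_1-\delta_1+\delta')+\kappa c_1\Gamma.$$
Then $\nu_1'\le\nu_0'$.

First transport $\mu_s$ to $(1-\kappa)\nu_s+\kappa c_s$. Use $\gamma_s$ for the fraction $1-\kappa$ and (F1) for the rest. Then continue to $\nu_s'$, using (12) for group $1$ and the grid map for both groups. For any $\eta\in(0,1)$, the inequality $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$ gives
$$\langle\!\langle F_t^{\rm ord}(\square_L)\rangle\!\rangle\le(1+\eta)\big(\langle\!\langle\mathcal E\rangle\!\rangle+C\kappa\big)+t\kappa^{d/4}+\frac C\eta\Big(\sqrt\kappa+N^2M^2\langle\!\langle\Delta\rangle\!\rangle+\frac{\langle\!\langle\Xi^2\rangle\!\rangle}\kappa\Big).$$
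Let $\theta\to\infty$, $N\to\infty$, $\kappa\to0$ and $\eta\to0$, in this order. By (7) and (11), the left side is at most $e_*$. ∎

### B.4. Proof of Theorem 4.1

Put $E(t,\theta)=\int e(y;t,\theta)\,dy$ and $E_*(t)=\int e_*(y;t)\,dy$. Both integrands vanish outside a bounded set. Theorem 3.2 and Lemma B.1(c) give, for every $g\ge1$,
$$E(t,\theta)\le E_*(t)+\theta\|\rho_0-\rho_1\|,\qquad E_*(t)\le Ctg^{-d}+C_g.\tag{13}$$
In particular, $\Psi$ is finite.

Let $h=K^{-1/d}$. Since $d\ge5$ and $K=O(n)$, we have $\zeta_n=o_P(h^2)$.

**Step 1: localization.** Let $\widehat\rho_s$ be the empirical distribution of the aligned positions. After a translation, let $\Omega$ be the smallest cube $[0,2^JLh)^d$ containing the supports of the $\rho_s$. Divide it into half-open *cells* $R$ of side $Lh$.

Define $\widehat F_{t,\theta}(R)$ and $\widehat F^{\rm ord}_t(R)$ as in Section 3.2, with measures $K\widehat\rho_s|_R$, centers in $\bar R$, and edge costs $h^{-2}D_s\in[0,dL^2]$. We claim that, if $L=L_n\to\infty$ slowly enough, then for all rational $t,\theta>0$,
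$$\frac1K\sum_R\widehat F_{t,\theta}(R)\to E(t,\theta),\qquad\frac1K\sum_R\widehat F_t^{\rm ord}(R)\to E_*(t)\quad\text{in probability}.\tag{14}$$

First fix $L$, and let $F$ denote either functional. On $\{\rho_s>0\}$, set
$$\omega_{s,m}(y)=\sup_{0<|z-y|\le1/m}\frac{\big|D_s(y,z)-|z-y|^2_{A_s(y)}\big|}{|z-y|^2}.$$
These functions are bounded by one and tend to zero almost everywhere as $m\to\infty$. Let $y$ be a Lebesgue point of $\rho_s$, $\rho_sA_s$ and all the $\rho_s\omega_{s,m}$. Rescale its cell $R_n(y)$ to $\square_L$.

The rescaled measures converge in distribution to the local model with $r_s=\rho_s(y)$. This is the Poisson limit theorem if $\alpha>0$, and the law of large numbers if $\alpha=0$. Their masses have bounded second moments.

For large $n$, replacing the edge costs by the forms $A_s(y)$ changes the expected value of the functional by at most $C_L$ times the cell average of
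$$\sum_s\rho_s\big(\omega_{s,m}+\|A_s-A_s(y)\|_{\rm op}\big).$$
For almost every $y$, this average vanishes as $n\to\infty$ and then $m\to\infty$. By Lemma B.1(a), $\mathbb E\widehat F(R_n(y))$ therefore converges to $\mathbb EF(\square_L)$ for the parameters at $y$.

Now
$$K^{-1}\sum_R\mathbb E\widehat F(R)=L^{-d}\int_\Omega\mathbb E\widehat F(R_n(y))\,dy.$$
The integrand is at most $t$ plus $C_L$ times the cell average of $\rho_0+\rho_1$, so it is uniformly integrable. We may thus let $n\to\infty$ under the integral, with an error $O(L^{-d})$ from the region where both densities vanish. We then let $L\to\infty$, using Theorem 3.2 and the domination in Lemma B.1(c). For fixed $L$, the normalized sums have variance $O(1/n)$ by Lemma B.1(a) and (F3). A diagonal choice of $L_n$ proves (14).

By slowing $L_n$ further, we also arrange that $Lh\to0$, that
$$L^2\max_{R,s}\widehat\rho_s(R)\to0\quad\text{in probability},\tag{15}$$
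and, if $\lambda>0$, that
$$\sum_s\int\sup_{|z-y|\le\sqrt dLh}|w(z)-w(y)|\,d\sigma_s(y)=o(h^2).\tag{16}$$
For fixed $L$, (15) follows from the Glivenko–Cantelli theorem for boxes and absolute continuity. Likewise, (16) follows from Proposition 3.1(iii) and dominated convergence.

**Step 2: lower bound.** Take an optimal clustering, and put $\mathcal D_n=h^{-2}\sum_s\int D_s\,d\gamma_s$. By (3), it suffices to show that $\mathcal D_n\ge\Psi-o_P(1)$. We may work on the event $\mathcal D_n\le\Psi$.

By Proposition 3.1(ii), for any $a>0$, the edges of group $s$ longer than $\sqrt Lh$ have mass at most
$$\widehat\rho_s\{c(y)\le a\}+\Psi/(aL).$$
Letting $n\to\infty$ and then $a\to0$ shows that this mass is $o_P(1)$. The points of $\Omega$ within $\sqrt Lh$ of a cell boundary form a set of vanishing volume, so they too carry mass $o_P(1)$. Hence the edges leaving their cell have total mass $m_n=o_P(1)$.

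Add a grid of $\lceil L/g\rceil^d$ centers to each cell, and redirect these edges to the nearest grid point in their own cell. This produces a solution in every cell, and
$$\frac1K\sum_R\widehat F_{t,\theta}(R)\le t(1+Cg^{-d})+\mathcal D_n+dg^2m_n+\theta(\varepsilon+2m_n).$$
Apply (14), let $g\to\infty$, and take the supremum over rational $t,\theta$. Since $E$ is monotone, that supremum is $\Psi$.

**Step 3: upper bound when $\|\rho_0-\rho_1\|<\varepsilon$.** Here $\lambda=0$ and $w=0$. Fix a small $\eta>0$, and consider the concave function
$$\Phi_n(t,\theta)=\frac1K\sum_R\widehat F_{t,\theta}(R)-t(1-\eta)-\theta(\varepsilon-\eta)\qquad(t,\theta\ge0).$$
Let $\Phi$ be the corresponding function with $E$ in place of the normalized sum, and put $\Psi_\eta=\sup_{t,\theta>0}\Phi$. By (13), $\Phi\to-\infty$ as $t+\theta\to\infty$, uniformly for small $\eta$. Hence $\Psi_\eta\to\Psi$ as $\eta\to0$.

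Monotonicity of $\widehat F$ and (14) on a finite rational net bound $\Phi_n$ by $\Psi_\eta+o_P(1)$ on any bounded set. For large $T$, they also give $\Phi_n<\Phi_n(1,1)$ on $\{t+\theta=T\}$, with probability tending to one. Concavity then yields $\sup\Phi_n\le\Psi_\eta+o_P(1)$.

Let $\Sigma_R$ be the set of triples (number of centers, unfairness, edge cost) of the solutions in $R$. By convex separation, the point $K(1-\eta,\varepsilon-\eta,\sup\Phi_n)$ lies in the closure of $\mathrm{conv}(\sum_R\Sigma_R)+\mathbb R_+^3$.

Apply (F4), and use a single center in each exceptional cell. By (15), these cells add $o_P(K)$ to each coordinate. With probability tending to one, we obtain a clustering with at most $K$ centers and unfairness at most $\varepsilon$, for which
$$\sum_s\int D_s\,d\gamma_s\le(\Psi_\eta+o_P(1))h^2.\tag{17}$$
Equation (3) and $\eta\to0$ finish this case.

**Step 4: upper bound when $\|\rho_0-\rho_1\|=\varepsilon$.** Monotone convergence in $\theta$ gives $\Psi=\sup_t(E_*(t)-t)$. Repeat Step 3 with $\widehat F_t^{\rm ord}$ and $E_*$, omitting the unfairness coordinate. We obtain ordered solutions in all cells, with at most $K$ centers in total. They satisfy (17), where now $\Psi_\eta=\sup_t(E_*(t)-t(1-\eta))$.

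Normalize each group to total mass one. In each cell $R$, replace the center measure of group $s$, which has mass $\widehat\rho_s(R)$, by the member $\bar\nu_s^R$ of the chain with mass $\rho_s(R)$. Put $\bar\nu_s=\sum_R\bar\nu_s^R$. Members of a chain are ordered, so
$$\|\bar\nu_0-\bar\nu_1\|\le\sum_R|\rho_0(R)-\rho_1(R)|\le\varepsilon.$$

We realize these measures by the dyadic method of Barthe & Bordenave (2013) and Dereich et al. (2013). For each group, release the surplus mass from the cells that have it. Then match surpluses to deficits within dyadic cubes of increasing size.

The mass matched in a cube is at most the sum of $|\widehat\rho_s(Q)-\rho_s(Q)|$ over its children $Q$. Each new edge has $D_s$ at most the squared diameter of that cube. Over cubes $Q$ of side $a$, Cauchy–Schwarz gives
$$\mathbb E\sum_Q|\widehat\rho_s(Q)-\rho_s(Q)|\le Ca^{-d/2}n^{-1/2}.$$
Since $d\ge5$, the expected additional cost is at most
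$$Cn^{-1/2}\sum_{j\ge0}(2^jLh)^{2-d/2}\le Ch^2L^{2-d/2}\sqrt{K/n}=o(h^2).$$

It remains to bound the bracket in (3). It vanishes if $\lambda=0$. If $\lambda>0$, uniform continuity of $w$ on bounded sets shows that eventually no cell is charged by both $\sigma_0$ and $\sigma_1$. The measure $\bar\nu_0^R-\bar\nu_1^R$ has one sign and total mass $\sigma_0(R)-\sigma_1(R)$. Since $\lambda\varepsilon=-\int w\,d(\sigma_0-\sigma_1)$, the bracket is at most the left side of (16). Equation (3) and $\eta\to0$ complete the proof. ∎

### B.5. Proof of Theorem 4.3

Take $K=n$ and $\varepsilon=0$, so that $\alpha=1$ and $\rho_0=\rho_1=\rho$. We evaluate $\Psi(1,0)=\sup_t(E_*(t)-t)$.

Consider the local problem with $r_0=r_1=r>0$, and put $H=(A_0^{-1}+A_1^{-1})^{-1}$. Then
$$\min_z\big(|z-y_0|^2_{A_0}+|z-y_1|^2_{A_1}\big)=|y_0-y_1|_H^2.$$
Let $\mathcal M_L$ be the least cost, for the form $H$, of transporting the lighter of the measures $\mu_s|_{\square_L}$ into the heavier. Pairing the groups at each center gives $\mathcal M_L\le F_t^{\rm ord}(\square_L)$.

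Conversely, a basic optimal plan for $\mathcal M_L$ has at most as many atoms as there are points, counting unmatched remainders as atoms. The expected number of points is $rL^d$. Give each atom its best center.

A pair whose center falls outside the cube is either longer than $\sqrt L$ or starts within $C\sqrt L$ of the boundary. Since $\mathbb E\mathcal M_L=O(L^d)$, such pairs have expected mass $o(L^d)$. Send them to a grid of mesh $g$. The expected unfairness is $o(L^d)$, so
$$e(t,\theta)\le\liminf_LL^{-d}\,\mathbb E\mathcal M_L+tr+tg^{-d}.$$
Let $g,\theta\to\infty$ and apply Theorem 3.2. As $t$ is arbitrary, $m(r,H)=\lim_LL^{-d}\,\mathbb E\mathcal M_L$ exists, and
$$m(r,H)\le e_*(t)\le m(r,H)+tr.$$
Because $\int\rho=1$, it follows that $\Psi(1,0)=\int m(\rho(y),H(y))\,dy$.

By Lemma B.1(b), $m(r,G^\top HG)=m(r,H)$ when $\det G=1$. Homogeneity in $H$ and dilation of the cube then give
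$$m(r,H)=\beta\,r^{1-2/d}(\det H)^{1/d},\qquad\beta=m(1,I).$$
The constant is positive, since each matched unit pays at least its squared distance to the other process.

By Proposition 3.1, $A_0+A_1=I$, so $H=A_0A_1$. The map $T_s$ is injective on a set of full $\rho$-measure: if $T_sy=T_sy'$, then $D_s(y,y')=0$, and hence $y=y'$. The area formula gives $\det A_s=\pi_s^d\,\rho/(p_s\circ T_s)$. Therefore
$$\Psi(1,0)=\pi_0\pi_1\beta\int\big(p_0(T_0y)\,p_1(T_1y)\big)^{-1/d}\rho(y)\,dy.$$
Apply Theorem 4.1 and divide by $\pi_0\pi_1$. ∎

### B.6. Proof of Theorem 4.5

Here the optimal partial coupling is diagonal. Hence $\rho_s=p$ and $A_s=\pi_sI$ almost everywhere on $\{p>0\}$, for every $\varepsilon$. By (4), $\Psi(\alpha,\cdot)$ is a finite supremum of nonincreasing affine functions. It is therefore convex, nonincreasing and continuous on $[0,2]$. Let $\varepsilon_*(\alpha)$ be the least $\varepsilon$ with $\Psi(\alpha,\varepsilon)=\Psi(\alpha,2)$.

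**Upper bound.** Choose an unconstrained optimal partition as a function of the pooled sample. Conditionally on that sample, the labels form a uniformly random split. For a cluster containing a fraction $q$ of the points, the difference between the two group proportions has mean zero and variance $q(1-q)/((n-1)\pi_0\pi_1)$. Thus
$$\mathbb E\|\nu_0-\nu_1\|\le\sqrt{K/((n-1)\pi_0\pi_1)}.$$
If $\varepsilon>\sqrt{\alpha/(\pi_0\pi_1)}$, Markov's inequality gives $\widehat C_K(\varepsilon)=\widehat C_K(2)$ with probability bounded away from zero. The two deterministic limits must then agree. This proves the upper bound, including $\varepsilon_*(0)=0$.

**Positivity.** Let $\alpha>0$ and $r_0=r_1=r>0$, and take an ordered solution on $\square_L$. Ignoring fairness, reassign each point to its nearest center or to a new center at the point itself, whichever is cheaper. The energy decreases by at least
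$$\sum_s\int\pi_s\big(|y-z|^2-t/\alpha\big)_+\,d\gamma_s.$$
All the mass of the lighter group can be paired with mass of the other group at the same center. By (1), the decrease is therefore at least
$$\min_s\int_{\square_L}\big(\pi_0\pi_1\,\mathrm{dist}(y,\mathrm{supp}\,\mu_{1-s})^2-t/\alpha\big)_+\,d\mu_s(y).$$
By the ergodic theorem, this quantity divided by $L^d$ converges in mean to a constant $a(t,r)$, which is nonincreasing in $t$. It is positive because a Poisson process leaves any given ball empty with positive probability. Hence $e_*(t)\ge e(t,0)+a(t,r)$.

Since $E(t,0)\le E(t,\theta)\le E(t,0)+2\theta$, we have $\Psi(\alpha,2)=\sup_t(E(t,0)-t)$. By (13), the supremum may be restricted to $t\le T$ for some finite $T$. Consequently,
$$\Psi(\alpha,0)=\sup_t\big(E_*(t)-t\big)\ge\Psi(\alpha,2)+\int_{p>0}a(T,p(y))\,dy>\Psi(\alpha,2).$$
Continuity in $\varepsilon$ now gives $\varepsilon_*(\alpha)>0$. ∎
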